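# Sharp Prediction Rates for Spatially Adaptive Splines in Statistical Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

This paper studies the prediction error of the spline estimator of Cardot (2002), which penalizes the $m$th derivative locally. The operator is bounded from $L^2$ to $H^1$ and injective on polynomials of degree less than $m$. The design is fixed, with discrepancy $d_n$ from a distribution whose density is bounded above and below. For Hölder smoothness $p\le m$, $k$ knots and singular values $O(j^{-a})$, $a\ge1$, the best local penalties give a worst-case risk of exact order $n^{-2(p+a)/(2p+2a+1)}+k^{-2p}+d_n^{2p/m}$. The upper bound needs only a finite noise variance, and the lower bound is proved for Gaussian noise. When $p<m$, a deterministic constant penalty misses the first term by a power of $n$. A data-driven, though computationally impractical, choice of the penalties is also given. For each such operator and each Besov ball of smoothness below $m$ that is compact in $L^2$, it attains every rate $n^{-\gamma}$, $\gamma<1$, that any estimator attains under Gaussian noise, provided that explicit knot and design terms are of that order.

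AMS subject classifications: 45A05; 62G08; 62G20; 65D07.

Key words and phrases: linear inverse problems; local roughness penalties; regression splines; minimax rates; metric entropy; Lewis weights.

## 1. INTRODUCTION

In a statistical linear inverse problem, a function $f\in L^2[0,1]$ is observed through

$$Y_i=Kf(t_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad Kf(t)=\int_0^1\kappa(x,t)f(x)\,dx,\tag{1}$$

where the kernel is known and the errors are centered. Since $K$ is compact, some regularization is needed. O'Sullivan (1986) fitted a spline with a penalty on one of its derivatives. Following Ruppert and Carroll (2000), Cardot (2002) gave each B-spline coefficient of the $m$th derivative its own smoothing parameter $\rho_j$. For $f\in C^p$, his main result (Theorem 3.2) bounds the error in $Kf$ by

$$\mathbb E\|f-\hat f\|_K^2=O\Big(k^{-2p}+\bar\rho^2k^{2m}+\frac{d_n^2}{\underline\rho^6}+\frac kn\Big).\tag{2}$$

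Here $k$ is the number of knots, $d_n$ is the discrepancy of the design, and $\underline\rho,\bar\rho$ are the smallest and largest $\rho_j$. When $d_n=1/n$, this gives the rate $n^{-2p/(4p+3m)}$. The bound is smallest for constant $\rho$, so it shows no benefit from local penalties.

Faster rates are known for a single quadratic penalty when $f$ has a finite penalty or satisfies a source condition (Wahba, 1977; Nychka and Cox, 1989; Blanchard and Mücke, 2018). The closest result is that of Chen *et al.* (2022), which needs no source condition. For $p=m$ and quasi-uniform designs, it already gives the power of $n$ in our Theorem 3.2. The optimal rates for oversmoothing penalties, here $p<m$, rest on a link condition comparing $\|Kg\|$ with a norm of negative smoothness (Natterer, 1984; Hofmann and Mathé, 2018; Miller and Hohage, 2022). Rates for spatially inhomogeneous functions also tie $K$ to a wavelet basis or a Sobolev scale (Donoho, 1995; Hoffmann and Reiss, 2008; Agapiou and Wang, 2024). Local penalties in direct regression are studied by Pintore *et al.* (2006) and Wang *et al.* (2013).

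We keep Cardot's estimator and assume no source or link condition. For $p\le m$, we find its exact worst-case rate on Hölder balls. We also show that, up to knot and design terms, it matches the best polynomial rate for each individual operator, including on balls of spatially inhomogeneous functions. It is classical that metric entropy determines such rates (Yang and Barron, 1999). What is new is that local roughness penalties suffice to attain them, whereas constant penalties do not.

The proof uses the entropy of the image of the ball under $K$ to select a small set of knots at which the penalty is relaxed. It combines the change of density of Lewis (1978) with the barrier method of Batson *et al.* (2012). Li and Siegel (2024) give a related comparison of sparse approximation and entropy for convex hulls.

Section 2 defines the estimator and the data-driven penalties. Section 3 states the results, and Section 4 contains the proofs.

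## 2. SPATIALLY ADAPTIVE SPLINE ESTIMATES

Fix integers $1\le m<q$. Let $S_{qk}$ be the space of splines of order $q$ on $[0,1]$ with $k\ge1$ simple equispaced interior knots. Let $B_1,\dots,B_{k+q-m}$ be the normalized B-splines of $S_{(q-m)k}$, and write $v^{(m)}=\sum_j\theta_j(v)B_j$ for $v\in S_{qk}$. The norm of $L^2[0,1]$ is denoted by $\|\cdot\|$. For a vector $\rho$ with positive entries, Cardot's estimator is

$$\hat f_\rho=\arg\min_{v\in S_{qk}}\ \frac1n\sum_{i=1}^n\big(Y_i-Kv(t_i)\big)^2+J_\rho(v),\qquad J_\rho(v)=\Big\|\sum_j\rho_j\theta_j(v)B_j\Big\|^2.\tag{3}$$

Smoothness is measured by differences of order $m$ on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $0<p\le m$ and $1\le r\le\infty$, put

$$\|g\|_{p,r}=\|g\|_{L^r(\mathbb T)}+\sup_{0<t\le1}t^{-p}\|\Delta_t^mg\|_{L^r(\mathbb T)}.$$

Let $\mathcal F=\mathcal F(p,r,R)$ consist of the restrictions to $[0,1]$ of functions with $\|g\|_{p,r}\le R$. This imposes no boundary condition on $[0,1]$. For $p<m$, $\mathcal F$ is a ball of the Besov space $B^p_{r,\infty}$. For $p=m$, it is a Sobolev ball if $r>1$, and a total variation ball for $f^{(m-1)}$ if $r=1$. We call $\mathcal F(p,\infty,R)$ a Hölder ball. Every bounded subset of $C^p[0,1]$ lies in one.

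We now describe a data-driven choice of $\rho$, for large $n$. It minimizes the distance to a pilot estimate, which is built by the minmax median-of-means principle of Lecué and Lerasle (2020).

Number the design points in increasing order and set $h=d_n+n^{-1/2}$, with $d_n$ as in (H.3) below. Take a finite set $\mathcal G\subset L^2[0,1]$, and either the odd-indexed or the even-indexed observations. Let $V$ be the smallest odd integer with $V\ge100\log(n|\mathcal G|)$. Split the chosen observations into blocks $I_1,\dots,I_V$ according to their indices modulo $2V$, and put

$$\Psi_l(g)=\frac1{|I_l|}\sum_{i\in I_l}\big(Y_i-Kg(t_i)\big)^2+h^2\|g\|^2.$$

The *winner* of $\mathcal G$ is the first $g\in\mathcal G$ that minimizes $\max_{g'\in\mathcal G}\operatorname{med}_l\{\Psi_l(g)-\Psi_l(g')\}$. The rule has three steps.

1. Consider all $(p_1,r_1,R_1,N)$ with $np_1\in\{1,\dots,nm\}$, $n/r_1\in\{0,\dots,n\}$, $R_1\in\{1,\dots,n\}$ and $N\in\{1,\dots,\lceil\sqrt n\rceil\}$. Let $\mathcal T$ be the set of restrictions of trigonometric polynomials $g$ of degree at most $2^n$ with $\|g\|_{p_1,r_1}+\|g\|_{L^2(\mathbb T)}\le R_1$. Among its subsets with at most $e^N$ elements, take one with the smallest covering radius for $\|K\cdot\|$. Find its winner on the odd observations.
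2. Let $\tilde f$ be the winner, on the even observations, of the set of all these winners.
3. Let $\hat\rho$ be the first vector, in an enumeration of the positive rational vectors, such that
$$\|K(\hat f_{\hat\rho}-\tilde f)\|\le\inf_\rho\|K(\hat f_\rho-\tilde f)\|+n^{-1/2}.\tag{4}$$

*Remark 2.1.* Such a vector exists because $\hat f_\rho$ is continuous in $\rho$. The rule uses neither $p,r,R$ nor the noise variance. It shows that adaptation is possible, but it is not a practical algorithm.

## 3. ASYMPTOTIC RESULTS

As in Cardot (2002), the loss is $\|g\|_K^2=\int(Kg)^2\,dF$. The assumptions involve a constant $\Lambda\ge1$.

(H.1) $f\in\mathcal F(p,r,R)$, where $0<p\le m$, $1\le r\le\infty$ and $s=p-(1/r-1/2)_+>0$.

(H.2) The $\varepsilon_i$ are independent and identically distributed, with mean zero and variance $\sigma^2<\infty$.

(H.3) The empirical distribution function of the design satisfies $\sup|F_n-F|\le d_n$, where $F$ has a density with values in $[1/\Lambda,\Lambda]$.

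(H.4) $K$ maps $L^2[0,1]$ into $H^1[0,1]$, and $\|Kg\|+\|(Kg)'\|\le\Lambda\|g\|$.

(H.5) $\|Kg\|\ge\|g\|/\Lambda$ for every polynomial $g$ of degree less than $m$.

Assumptions (H.2)–(H.5) are Cardot's, with (H.4) written in the form used in the proof of his Lemma 5.1. Note that $s=p$ when $r\ge2$.

Let $\lambda_j$ be the singular values of $K$. Let $\mathcal H(\delta)$ be the logarithm of the least number of $L^2$ balls of radius $\delta$ that cover $K\mathcal F$. The rates are expressed through exponents $a\ge1$ and $b>1/2$ such that

$$\lambda_j\le\Lambda j^{-a}\quad(j\ge1),\tag{5}$$

$$\mathcal H(\delta)\le A\delta^{-1/b}\quad(\delta>0).\tag{6}$$

Such exponents always exist. After enlarging $\Lambda$, (H.4) gives (5) with $a=1$, and with $a=3/2$ if $\partial\kappa/\partial t\in L^2([0,1]^2)$. Moreover, (5) gives (6) with $b=p+a$. These facts are checked in Section 4.3.

**THEOREM 3.1.** *Assume (H.1)–(H.5) and (6) with $b>1/2$. There are $C,d_0>0$, depending only on $q,m,p,r,R,\sigma,\Lambda,A,b$, such that the following hold for $d_n\le d_0$ and every $k$.*

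*(i) For each $f\in\mathcal F$ there is a deterministic $\rho$ with*

$$\mathbb E\|f-\hat f_\rho\|_K^2\le C\Big(n^{-2b/(2b+1)}+k^{-2s}+d_n^{2s/(m-p+s)}\Big).\tag{7}$$

*If $r=\infty$, the same $\rho$ serves for all $f\in\mathcal F$.*

*(ii) The estimator $\hat f_{\hat\rho}$ satisfies (7) for all $f\in\mathcal F$.*

For Hölder balls, no term in (7) can be improved in the worst case. Let $\mathcal P$ be the set of operators and $n$-point designs, with their $F$, that satisfy (H.3)–(H.5) and (5) for given $\Lambda,a,d_n$.

**THEOREM 3.2.** *Let $r=\infty$, $0<p\le m$ and $a\ge1$. Let the noise be Gaussian with $\sigma>0$, and let $\Lambda$ exceed a constant depending on $q,m,a$. There is $d_0>0$ such that, uniformly in $k\ge1$ and $1/n\le d_n\le d_0$,*

$$\sup_{\mathcal P}\ \inf_\rho\ \sup_{f\in\mathcal F}\mathbb E\|f-\hat f_\rho\|_K^2\ \asymp\ n^{-\frac{2(p+a)}{2(p+a)+1}}+k^{-2p}+d_n^{2p/m}.\tag{8}$$

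*This holds whether the infimum is over deterministic or data-dependent vectors. If it is restricted to deterministic constant vectors, the left side is at least a constant times*

$$n^{-2b_0/(2b_0+1)},\qquad b_0=p+ap/m.\tag{9}$$

A particular operator may allow a faster rate than (8). The estimator then attains that rate too.

**THEOREM 3.3.** *Fix a ball $\mathcal F$, an operator and a sequence of designs satisfying (H.1) and (H.3)–(H.5). Let $0<\gamma<1$, and suppose that $k=k_n$ and $d_n$ satisfy*

$$k^{-2s}+d_n^{2s/(m-p+s)}=O(n^{-\gamma}).\tag{10}$$

*Suppose that, for Gaussian noise of some positive variance, some sequence of estimators has maximal risk $O(n^{-\gamma})$ on $\mathcal F$. Then, under (H.2),*

$$\sup_{f\in\mathcal F}\mathbb E\|f-\hat f_{\hat\rho}\|_K^2=O(n^{-\gamma}).$$

*If $r=\infty$, deterministic penalties give the same rate.*

*Remark 3.1.* Let $d_n=1/n$ and $\partial\kappa/\partial t\in L^2([0,1]^2)$, and take $k$ large enough. For $m/2\le p\le m$, Theorem 3.1 gives the rate $n^{-(2p+3)/(2p+4)}$. With cubic splines and $m=2$, Cardot's rate $n^{-2/7}$ for $p=2$ becomes $n^{-7/8}$. For $p=1$, his rate $n^{-1/5}$ becomes $n^{-5/6}$, while by (9) deterministic constant penalties cannot guarantee better than $n^{-7/9}$.

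*Remark 3.2.* If $f\in C^p$ with $p>m$, one can increase $m$ and $q$, or apply Theorem 3.1 with $p=m$. For $d_n=1/n$ and $k$ large enough, the second choice gives an exponent of at least $4/5$. The exponent obtained from (2) is always below $1/2$.

*Remark 3.3.* The term $d_n^2/\underline\rho^6$ can be deleted from (2) for every $\rho$ with $\underline\rho\ge d_n$. Indeed, apply Lemma 4.2 to the quasi-interpolant $g=Qf$. Then $\|f-g\|=O(k^{-p})$, $J_\rho(g)=O(\bar\rho^2k^{2m})$ and $\operatorname{df}(\rho)\le k+q$.

*Remark 3.4.* The design part of (10) holds for every $\gamma<1$ if $p=m$ and $d_n=O(n^{-1/2})$. It also holds if $r\ge2$, $p\ge m/2$ and $d_n=O(1/n)$. For $p<m$, the term $d_n^{2p/m}$ in (8) is due to the form (3) of the estimator, since by (16) the pilot pays only $d_n^2$.

*Remark 3.5.* All the results concern the $K$-norm, and no rate for $\|f-\hat f_\rho\|$ is claimed. For $r<2$, we do not claim that the last two terms of (7) are sharp.

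## 4. PROOFS

We write $d=d_n$, $\|u\|_n^2=n^{-1}\sum_iu(t_i)^2$ and

$$\eta=k^{-s}+d^{s/(m-p+s)}.$$

The signs $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters of the statement being proved. By (H.3), $\|g\|_K\asymp\|Kg\|$. By (H.4), $\sup|Kg|\lesssim\|g\|$. Since $d\ge1/(2n)$, taking $d_0$ small makes $n$ large. The technical lemmas are in Section 4.5.

We use four groups of standard facts.

(F.1) *Splines* (DeVore and Lorentz, 1993, Chapters 5 and 7). For $u=1,2$, one has $\|\sum_jx_jB_j\|_{L^u}^u\asymp k^{-1}\sum_j|x_j|^u$. With $\beta_j(v)=\theta_j(v)/k$, this gives

$$\|v^{(m)}\|_{L^1}\asymp|\beta(v)|_1,\qquad J_\rho(v)\asymp k\sum_j\rho_j^2\beta_j(v)^2.\tag{11}$$

The B-splines that are nonzero on a knot interval are linearly independent there. There is a linear projection $Q$ of $L^2$ onto $S_{qk}$ such that $\|Qg\|_{L^2(I)}\lesssim\|g\|_{L^2(\tilde I)}$ for each knot interval $I$. Here $\tilde I$ is $I$ enlarged, within $[0,1]$, by $q$ intervals on each side. Moreover, $\|g-Qg\|$ is at most a constant times the $q$th $L^2$ modulus of smoothness of $g$ at $1/k$.

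(F.2) *Embedding and entropy* (Edmunds and Triebel, 1996, Chapters 1–3). Under (H.1), $\|g\|_{s,2}\lesssim\|g\|_{p,r}$. Hence $\|g\|\lesssim1$ and $\|g-Qg\|\lesssim k^{-s}$ on $\mathcal F$. The $\delta$-entropy of $\mathcal F$ in $L^2$ is $O(\delta^{-1/p})$. That of an ellipsoid with semiaxes $O(j^{-a})$ is $O(\delta^{-1/a})$.

(F.3) *Trigonometric approximation* (Timan, 1963, Chapters 4 and 5). For a fixed $\phi\in C_c^\infty(\mathbb R)$, the Fourier multipliers $\phi(2^{-j}\cdot)$ are bounded on $L^r(\mathbb T)$ uniformly in $j$. Fix an even smooth $\phi_0$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$, and let $U_j$ have multiplier $\phi_0(2^{-j}\cdot)$. Then $\|g-U_jg\|_{L^r}\lesssim2^{-jp}\|g\|_{p,r}$. For a trigonometric polynomial $g$ of degree at most $L$,

$$\|g\|_{L^r}\lesssim L^{|1/r-1/r_1|}\|g\|_{L^{r_1}},\qquad\|g^{(m)}\|_{L^r}\lesssim L^m\|\Delta_{1/L}^mg\|_{L^r}.$$

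(F.4) *Gaussian width* (Ledoux and Talagrand, 1991, Chapters 3 and 11). For a subset $X$ of a Hilbert space and an isonormal process $\xi$, put $G(X)=\mathbb E\sup_{x\in X}|\xi(x)|$. For a linear map $T$, one has $G(TX)\le\|T\|G(X)$. If $X$ lies in the centered ball of radius $\tau$, then $G(TX)\le\tau\|T\|_{HS}$, and $G(X)\lesssim\tau\sqrt{\log(2|X|)}$ when $X$ is finite. If in addition $X$ has entropy function $\mathcal H_X$, Dudley's bound is $G(X)\lesssim\int_0^\tau(1+\mathcal H_X(u))^{1/2}du$.

### 4.1. Deterministic Penalties

We prove Theorem 3.1(i). Put

$$N=\lceil n^{1/(2b+1)}\rceil,\qquad\delta=N^{-b},\qquad\alpha=\delta^2+\eta^2,$$

and let $K_ng=n^{-1/2}(Kg(t_i))_{i\le n}$. Since $\sup|Kg|\lesssim\|g\|$, we have $\|K_n\|_{HS}\lesssim1$.

Take the splines $g_\nu$ and the set $\mathcal Z$ of Lemma 4.3. By part (b) of that lemma, there are $W\asymp\eta/d$ and a positive probability vector $\mu^1$ with $|\beta(g_\nu)|_1\le W\mu^1_\nu$ for all $\nu$. Apply Lemma 4.4 to the vectors $K_ng_\nu$, and let $\mathbf T$ be the resulting matrix.

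**4.1.1. Effective dimension.** We first show that

$$G(\mathbf TK_n\mathcal Z)\lesssim\sqrt N.\tag{12}$$

By (6), the set $C_1\mathcal F$ of Lemma 4.3(c) splits into at most $e^{CN}$ parts of diameter at most $2\delta$ for $\|K\cdot\|$. Assign to each $z\in\mathcal Z$ a point $z'\in C_1\mathcal F$ with $\|z-z'\|\lesssim\eta$. Group the $z$ according to the part containing $z'$, and choose one representative from each group. This gives

$$\mathcal Z\subset\mathcal Z_0+\mathcal U+C\eta\,\mathbb B,\qquad\mathcal U=\{g\in2C_1\mathcal F:\|Kg\|\le2\delta\},$$

where $\mathcal Z_0\subset\mathcal Z$, $\log|\mathcal Z_0|\lesssim N$, and $\mathbb B$ is the unit ball of $L^2$. The set $\mathbf TK_n\mathcal Z_0$ lies in the unit ball and $\|\mathbf T\|\le\alpha^{-1/2}$. So (F.4) yields

$$G(\mathbf TK_n\mathcal Z)\lesssim\sqrt N+\alpha^{-1/2}\big(G(K_n\mathcal U)+\eta\big).\tag{13}$$

With $P$ as in Lemma 4.1, write $K_n=P_nK+E_n$, where $P_nu=n^{-1/2}(Pu(t_i))_{i\le n}$. That lemma gives

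$$\|P_n\|\lesssim1,\qquad\|E_n\|\lesssim d,\qquad\|E_n\|_{HS}\lesssim\sqrt d.$$

Since $b>1/2$, Dudley's bound gives

$$G(P_nK\mathcal U)\lesssim\delta+\int_0^{2\delta}u^{-1/(2b)}du\lesssim\delta\sqrt N.$$

If $p>1/2$, Dudley's bound and (F.2) give $G(\mathcal F)\lesssim1$, so $G(E_n\mathcal U)\lesssim d\le\eta$. If $p\le1/2$, then $s/(m-p+s)\le p/m\le1/2$, so $G(E_n\mathcal U)\lesssim\sqrt d\le\eta$. In both cases $G(K_n\mathcal U)\lesssim\sqrt{\alpha N}$, and (13) gives (12).

**4.1.2. Bias term.** By (12), Lemma 4.4 applies with some $D\lesssim N$. Put $g_l^*=g_{\nu_l}/\mu_{\nu_l}$ for $l\le6D$. Each $\beta(g_l^*)$ has $O(1)$ nonzero entries and satisfies $|\beta(g_l^*)|_1\le2W$. Define

$$w_j=\frac1D\sum_{l=1}^{6D}|\beta_j(g_l^*)|,\qquad w_*=\frac{d^2W}{(k+q)^2},\qquad\rho_j^2=\frac{d^2W}{k(w_j+w_*)}.\tag{14}$$

When $r=\infty$, nothing in this construction depends on $f$. Only $O(N)$ of the $w_j$ are nonzero, and $\sum_j(w_j+w_*)\le13W$. By (11) and the Cauchy–Schwarz inequality,

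$$J_\rho(v)\asymp d^2W\sum_j\frac{\beta_j(v)^2}{w_j+w_*}\gtrsim d^2|\beta(v)|_1^2,\qquad v\in S_{qk}.\tag{15}$$

Thus Lemma 4.2 applies, and we need a good comparison spline $g$.

Choose $z\in\mathcal Z$ with $\|f-z\|\lesssim\eta$. Lemma 4.4 provides $g=\sum_lc_lg_l^*$ with

$$D\sum_lc_l^2\le1,\qquad\|K(g-z)\|_n^2\le\alpha.$$

As $\sum_l|c_l|\le\sqrt6$ and $|\beta(z)|_1\le W$, we have $|\beta(g-z)|_1\lesssim W$. Inequality (21) of Lemma 4.2 gives $\|K(g-z)\|\lesssim\sqrt\alpha+dW\lesssim\sqrt\alpha$. Hence

$$\|K(g-f)\|^2+\|K(g-f)\|_n^2\lesssim\alpha.$$

By Cauchy–Schwarz, $\beta_j(g)^2\le Dw_j\sum_lc_l^2|\beta_j(g_l^*)|$. Therefore

$$\sum_j\frac{\beta_j(g)^2}{w_j+w_*}\le D\sum_lc_l^2\,|\beta(g_l^*)|_1\le2W,$$

and $J_\rho(g)\lesssim d^2W^2\lesssim\alpha$.

**4.1.3. Variance.** Let $S_0$ consist of the $v\in S_{qk}$ such that $v^{(i)}(0)=0$ for $i<m$, and $\beta_j(v)=0$ whenever $w_j>0$. Its codimension is $O(N)$. For $v\in S_0$, Taylor's formula, (14) and (15) give

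$$\|Kv\|_n^2\lesssim|\beta(v)|_1^2\le(k+q)\sum_j\beta_j(v)^2\lesssim\frac{J_\rho(v)}{k+q}.$$

Compute the quantity $\operatorname{df}(\rho)$ of Lemma 4.2 in an orthonormal basis that extends one of $S_0$. The vectors in $S_0$ contribute $O(1)$ in total, and each of the others contributes at most one. So $\operatorname{df}(\rho)\lesssim N$. By Lemma 4.2 the risk is $O(\alpha+N/n)$, which is (7). ∎

### 4.2. Data-Driven Penalties

We prove Theorem 3.1(ii). Choose grid values with $|p-p_1|\le1/n$ and $|1/r-1/r_1|\le1/n$.

On trigonometric polynomials of degree at most $L=2^n$, the norms $\|\cdot\|_{p,r}$ and $\|\cdot\|_{p_1,r_1}$ are equivalent, uniformly in $n$. Indeed, for $t<1/L$, (F.3) gives

$$\|\Delta_t^mg\|_{L^r}\le t^m\|g^{(m)}\|_{L^r}\lesssim(tL)^m\|\Delta_{1/L}^mg\|_{L^r}.$$

So, up to a constant, both suprema can be restricted to $t\in[1/L,1]$. On that range $t^{-p}\asymp t^{-p_1}$, and the $L^r$ and $L^{r_1}$ norms are equivalent by (F.3).

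Extend $f$ to $\mathbb T$ with $\|f\|_{p,r}\le R$. For a large enough constant integer $R_1$, the corresponding set $\mathcal T$ contains $U_nf$ and is contained in $C\mathcal F$. Also, $\|f-U_nf\|\lesssim2^{-ns}$.

Take $N$ as in Section 4.1. By (6), the selected subset of $\mathcal T$ has covering radius $O(N^{-b})$, and its elements have $L^2$ norm at most $R_1$. Apply Lemma 4.5 to this subset. Then apply it, conditionally on the odd observations, to the $O(n^4)$ winners. We obtain

$$\mathbb E\|K(\tilde f-f)\|^2\lesssim N^{-2b}+2^{-2ns}+\frac{N+\log n}n+h^2\lesssim n^{-2b/(2b+1)}+d^2.\tag{16}$$

For the vector $\rho$ of part (i), (4) gives

$$\|K(\hat f_{\hat\rho}-f)\|\le\|K(\hat f_\rho-f)\|+2\|K(\tilde f-f)\|+n^{-1/2}.$$

Since $d\le\eta$, the result follows. ∎

### 4.3. Worst-Case Rate

**4.3.1. Upper bound.** Let $\bar P_N$ be the averaging projection on $N$ equal intervals, so that $\|u-\bar P_Nu\|\le\|u'\|/N$. Then (H.4) gives $\lambda_{N+1}\le\Lambda/N$. If $\partial\kappa/\partial t$ is square integrable, then

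$$N\lambda_{2N}^2\le\|(I-\bar P_N)K\|_{HS}^2\le N^{-2}\|\partial\kappa/\partial t\|_{L^2}^2.$$

This justifies the values $a=1$ and $a=3/2$.

Now assume (5). Cover $\mathcal F$ by $L^2$ balls of radius $\delta^{p/(p+a)}$, and cover the image of each ball under $K$ by balls of radius $\delta$. By (F.2), each step has entropy $O(\delta^{-1/(p+a)})$. So (6) holds with $b=p+a$, uniformly on $\mathcal P$, and Theorem 3.1 gives the upper bound in (8).

For the lower bounds, $F$ is uniform and, except in Section 4.3.3, $t_i=(i-1/2)/n$. Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $m$. For $\chi\in C_c^\infty(0,1)$, put

$$[\chi](g)=(-1)^m\int\chi^{(m)}g.$$

This equals $\int\chi g^{(m)}$ when $g$ is smooth or lies in $S_{qk}$. Each operator below is $\Pi$ plus terms that vanish on the range of $\Pi$, so (H.5) holds.

Let $L\ge1$, and let $g\in C_c^\infty(0,1)$ satisfy $\|g\|_\infty\lesssim L^{-p}$ and $\|g^{(m)}\|_\infty\lesssim L^{m-p}$. Then $\|\Delta_t^mg\|_\infty\lesssim L^{-p}\min(1,Lt)^m\le t^p$, so $cg\in\mathcal F$ for a small constant $c$. All our test functions have this form. Fix a nonzero $\psi\in C_c^\infty(0,1)$.

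**4.3.2. Knot term.** The function $\varphi(x)=\sum_{j=0}^k\psi^{(q)}((k+1)x-j)$ is orthogonal to $S_{qk}$, and $\|\varphi\|\asymp1$. Take

$$Kg=\Pi g+\langle\varphi,g\rangle t^m,\qquad f=ck^{-p}\varphi.$$

For every $v\in S_{qk}$, we have $K(f-v)=ck^{-p}\|\varphi\|^2t^m-\Pi v$. Its squared norm is at least a constant times $k^{-2p}$.

**4.3.3. Design term.** Let $\mathbf C$ be the Gram matrix of the $B_j$. By (F.1), there is a constant $\vartheta\in(0,1/2]$ with $16\vartheta^2\operatorname{cond}(\mathbf C)\le1$ for all $k$. Fix a nonzero $\zeta\ge0$ in $C_c^\infty(0,1/2)$, and put

$$\chi_0(x)=L^{-m}\zeta(x)(1+\vartheta\sin Lx),\qquad f_L(x)=cL^{-p}\zeta(x)\sin(Lx-m\pi/2).$$

Then $\|\chi_0^{(m)}\|\lesssim1$ and $f_L^{(m)}=cL^{m-p}(\zeta\sin Lx+O(1/L))$. By the Riemann–Lebesgue lemma, as $L\to\infty$,

$$[\chi_0](f_L)\asymp L^{-p},\qquad[\zeta](f_L)=o(L^{m-p}).\tag{17}$$

Take $L=d^{-1/m}$ and $n_1=\lceil1/d\rceil$. Round each point $(i-1/2)/n$ to a nearest multiple of $1/n_1$. The resulting design has discrepancy at most $1/(2n)+d/2\le d$, and $e(t)=n_1^{-1}\sin(\pi n_1t)$ vanishes on it. The operator

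$$Kg=\Pi g+[\chi_0](g)\,t^m+[\zeta](g)\,e$$

satisfies (H.4) and (5). The projection of $n_1e$ onto polynomials of degree at most $m$ tends to zero with $d$. Thus, for small $d$,

$$\|Kg\|\gtrsim|[\chi_0](g)|+d\,|[\zeta](g)|.\tag{18}$$

Put $x_j=L^m\langle\chi_0,B_j\rangle$ and $y_j=\langle\zeta,B_j\rangle$, so that $|x_j-y_j|\le2\vartheta x_j$. Parametrize $v\in S_{qk}$ by $(\Pi v,\theta(v))$. The sum of squares in (3) depends on $\theta$ only through $\mathbf x'\theta$. The normal equations therefore give

$$\theta(\hat f_\rho)=\tau\mathbf{Hx},\qquad\mathbf H=\mathbf I_\rho^{-1}\mathbf C^{-1}\mathbf I_\rho^{-1},\qquad\mathbf I_\rho=\operatorname{diag}(\rho_j),$$

for some scalar $\tau$. Since $\mathbf I_\rho$ is diagonal,

$$(\mathbf x-\mathbf y)'\mathbf H(\mathbf x-\mathbf y)\le4\vartheta^2\operatorname{cond}(\mathbf C)\,\mathbf x'\mathbf{Hx}\le\tfrac14\mathbf x'\mathbf{Hx}.$$

By Cauchy–Schwarz, $\mathbf y'\mathbf{Hx}\ge\mathbf x'\mathbf{Hx}/2$. Hence, for all data and all $\rho$,

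$$|[\zeta](\hat f_\rho)|\ge\tfrac12L^m|[\chi_0](\hat f_\rho)|.$$

If $|[\chi_0](\hat f_\rho)|\le[\chi_0](f_L)/2$, the first term of (18) at $g=\hat f_\rho-f_L$ is at least of order $L^{-p}$. Otherwise, by (17), the second term is at least of order $dL^{m-p}=L^{-p}$. In both cases the squared error is at least a constant times $d^{2p/m}$.

**4.3.4. Stochastic term.** Let $M$ be large with $M/n$ small. On $S_{qM}$ one has $\|u'\|\lesssim M\|u\|$, so Lemma 4.1, with discrepancy $1/n$, gives $\|u\|_n\asymp\|u\|$ there. Choose $e_0,\dots,e_M\in S_{qM}$ that are orthonormal for the empirical inner product and empirically orthogonal to polynomials of degree less than $m$. Take $e_0$ to be a polynomial of degree $m$.

Define $\chi_0$ as above with $L=M^{1+a/m}$, and put

$$\chi_j(x)=M^{1/2-m-a}\psi(2Mx-M-j+1)\quad(1\le j\le M),\qquad Kg=\Pi g+\sum_{j=0}^M[\chi_j](g)\,e_j.$$

The functions $\chi_0,\dots,\chi_M$ have disjoint supports and norms of order $L^{-m}$, and $\|\chi_j^{(m)}\|\asymp M^{-a}$ for $j\ge1$. The terms $j\ge1$ form an operator of rank $M$, with norm $O(M^{-a})$ into $L^2$ and $O(M^{1-a})$ into $H^1$. The remaining part has rank at most $m+1$ and bounded norm into $H^1$. Thus (H.4) and (5) hold, and

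$$\|Kg\|^2\gtrsim\sum_{j=0}^M[\chi_j](g)^2.\tag{19}$$

Take $M=\lceil n^{1/(2p+2a+1)}\rceil$ and

$$f_u=cM^{a-p-1/2}\sum_{j=1}^Mu_j\chi_j^{(m)},$$

with independent uniform signs $u_j$. The statistics $\langle Y,e_j\rangle_n$, $1\le j\le M$, are sufficient for $u$. Given $u$, they are independent Gaussian variables with variance $\sigma^2/n$ and means $[\chi_j](f_u)=\tau u_j$, where

$$\tau^2\asymp M^{-2p-2a-1}\le1/n.$$

The Bayes risk for each mean is therefore at least of order $\tau^2$. By (19), every estimator has maximal risk at least of order $M^{-2(p+a)}$. With Sections 4.3.2 and 4.3.3, this proves (8).

**4.3.5. Constant penalties.** Take $M=\lceil n^{1/(2b_0+1)}\rceil$ in the last construction, so that $L^{-2p}=M^{-2b_0}\asymp M/n$. Let $C_2$ be a large constant. If $k<C_2M$, Section 4.3.2 already gives (9). Otherwise, use the operator of Section 4.3.4 and $f=f_L$.

Let $\mathbf\Gamma$ be the Gram matrix of the orthogonal projections of $\chi_0,\dots,\chi_M$ onto $S_{(q-m)k}$. Then $\|\mathbf\Gamma\|\lesssim L^{-2m}$. For $\chi$ in the span of $\chi_1,\dots,\chi_M$, the distance from $\chi$ to $S_{(q-m)k}$ is at most $C\|\chi'\|/k\le\|\chi\|/2$. So $\mathbf\Gamma$ has at least $M$ eigenvalues of order $L^{-2m}$.

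For the penalty $\rho^2\|v^{(m)}\|^2$, the normal equations give

$$\big([\chi_j](\hat f_\rho)\big)_j=\mathbf\Gamma(\mathbf\Gamma+\rho^2\mathbf I)^{-1}\big(\langle Y,e_j\rangle_n\big)_j.$$

If $\rho\ge L^{-m}$, the squared bias of this vector is at least of order $[\chi_0](f_L)^2\asymp L^{-2p}$. If $\rho<L^{-m}$, its total variance is at least of order $M/n$. By (19), this proves (9) and completes Theorem 3.2. ∎

### 4.4. Rate for a Fixed Operator

We prove Theorem 3.3. For $\gamma\le1/2$, use Theorem 3.1 with $b=p+1$. Otherwise write $\gamma=2b/(2b+1)$ with $b>1/2$. It suffices to prove (6), which we do by the local entropy argument of Yang and Barron (1999).

Let the given estimators $\check f_n$ satisfy $\sup_{\mathcal F}\mathbb E\|K(\check f_n-f)\|^2\le A_0n^{-\gamma}$ for large $n$. For small $\delta$, take the least $n$ with $A_0n^{-\gamma}\le\delta^2/8$. Then $n\delta^2\asymp\delta^{-1/b}$, and $d_n\lesssim\delta$ by (10).

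Suppose that $Kf_1,\dots,Kf_M\in K\mathcal F$ lie in a ball of radius $2\delta$ and are more than $\delta$ apart. By Markov's inequality, the point nearest to $K\check f_n$ identifies the true index with probability at least $1/2$. By Lemma 4.1, the pairwise Kullback–Leibler divergences satisfy

$$\frac n{2\sigma^2}\|K(f_i-f_j)\|_n^2\lesssim n(\delta^2+d_n^2)\lesssim\delta^{-1/b}.$$

Fano's inequality gives $\log M\lesssim\delta^{-1/b}$. A maximal separated set is a cover, so $\mathcal H(\delta)\le\mathcal H(2\delta)+C\delta^{-1/b}$ for small $\delta$. Summing over dyadic radii gives (6), because $K\mathcal F$ is totally bounded. ∎

### 4.5. Technical Lemmas

The first lemma is a norm comparison of the kind introduced by Utreras (1988).

**LEMMA 4.1.** *Assume (H.3) with $d\le1/(8\Lambda)$. Let $P$ be the averaging projection on equal intervals of length $\ell\in[4\Lambda d,8\Lambda d]$. Then $\|Pu\|_n\asymp\|Pu\|$ for $u\in L^2$, and for $u\in H^1$,*

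$$\|u-Pu\|+\|u-Pu\|_n\lesssim d\|u'\|,\qquad\sup|u-Pu|\lesssim\sqrt d\,\|u'\|.$$

*In particular, under (H.4),*

$$\|Kg\|+d\|g\|\asymp\|Kg\|_n+d\|g\|.\tag{20}$$

*Proof.* The empirical mass of each interval $I$ differs from its $F$-mass by at most $2d\le\ell/(2\Lambda)$, so it is of order $\ell$. On $I$ one has $|u-Pu|^2\le\ell\int_I(u')^2$. Summing over the intervals gives the claims. ∎

Put $|||v|||^2=\|Kv\|_n^2+J_\rho(v)$ for $v\in S_{qk}$.

**LEMMA 4.2.** *Assume (H.2)–(H.5), with $d$ small. Then*

$$\|Kv\|\lesssim\|Kv\|_n+d|\beta(v)|_1,\qquad v\in S_{qk},\tag{21}$$

*and $\hat f_\rho$ is unique for every positive $\rho$. Let $\operatorname{df}(\rho)=\sum_i\|Kv_i\|_n^2$, where $(v_i)$ is any basis orthonormal for $|||\cdot|||$. If $J_\rho(v)\gtrsim d^2|\beta(v)|_1^2$ on $S_{qk}$, then for all $f\in L^2$ and $g\in S_{qk}$,*

$$\mathbb E\|K(\hat f_\rho-f)\|^2\lesssim\|K(g-f)\|^2+\|K(g-f)\|_n^2+J_\rho(g)+\frac{\sigma^2\operatorname{df}(\rho)}n.$$

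*Proof.* Let $v_0$ be the Taylor polynomial of $v$ at zero, of degree less than $m$. Then $\|v-v_0\|\lesssim|\beta(v)|_1$. By (H.4) and (H.5), $\|v\|\lesssim\|Kv\|+|\beta(v)|_1$. Insert this in (20) and absorb the term $d\|Kv\|$ to get (21). If $|||v|||=0$, then $v=v_0$ and $Kv=0$, so $v=0$. Thus $|||\cdot|||$ is a norm and $\hat f_\rho$ is unique.

The mean $\bar f=\mathbb E\hat f_\rho$ minimizes $\|K(v-f)\|_n^2+J_\rho(v)$. The value at $g$ exceeds the minimum by $|||g-\bar f|||^2$, so

$$|||g-\bar f|||^2\le\|K(g-f)\|_n^2+J_\rho(g).$$

Moreover, $\hat f_\rho-\bar f=\sum_i\langle\varepsilon,Kv_i\rangle_nv_i$, so $\mathbb E|||\hat f_\rho-\bar f|||^2=\sigma^2\operatorname{df}(\rho)/n$. Finally, (21) and the assumption on $J_\rho$ give $\|K(\hat f_\rho-g)\|\lesssim|||\hat f_\rho-g|||$. ∎

**LEMMA 4.3.** *Under (H.1), there is a finite family $g_\nu\in S_{qk}$ with the following properties, where $\mathcal Z=\{\sum_\nu u_\nu g_\nu:|u_\nu|\le1\}$.*

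*(a) Each $\beta(g_\nu)$ has $O(1)$ nonzero entries.*

*(b) $\sum_\nu|\beta(g_\nu)|_1\lesssim\eta/d$.*

*(c) Every point of $\mathcal Z$ is within $L^2$ distance $O(\eta)$ of $C_1\mathcal F$, for a constant $C_1$.*

*(d) The function $f$ is within $L^2$ distance $O(\eta)$ of $\mathcal Z$.*

*If $r=\infty$, the family can be chosen independently of $f\in\mathcal F$.*

*Proof.* Extend $f$ to $\mathbb T$ with $\|f\|_{p,r}\le R$. Choose $j_1$ with $2^{j_1}\asymp d^{-1/(m-p+s)}$, and put $f^*=U_{j_1}f$. By (F.2) and (F.3),

$$\|f-f^*\|\lesssim2^{-j_1s}\lesssim\eta,\qquad2^{j_1(m-p)}\lesssim\eta/d.$$

We first represent $f^*$ on $[0,1]$ as $\int_\Omega c(\omega)\varphi_\omega\,d\omega$, where each $\varphi_\omega$ is a spline of order $m$ with at most $m+1$ simple knots. Write $\operatorname{Var}\varphi$ for the total variation of $\varphi^{(m-1)}$. We also find an integrable envelope $\bar c\ge|c|$ such that

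$$\int_\Omega\bar c\,\operatorname{Var}\varphi_\omega\,d\omega\lesssim\eta/d,\qquad\int_\Omega u\,\varphi_\omega\,d\omega\in C_1\mathcal F\quad\text{whenever }|u|\le\bar c.\tag{22}$$

For $r<\infty$, the envelope is $\bar c=|c|$. For $r=\infty$, it is the uniform bound on $|c|$ obtained below, which does not depend on $f$.

*Case $p=m$.* Use Taylor's formula. The $\varphi_\omega$ are the monomials of degree less than $m$, with counting measure, and the functions $(\cdot-x)_+^{m-1}/(m-1)!$, with Lebesgue measure on $x\in[0,1]$. Since $\|f^*\|_{L^r}+\|(f^*)^{(m)}\|_{L^r}\lesssim1$, the coefficients of the monomials are bounded and the remaining coefficient function is bounded in $L^r$. This gives the first part of (22). If $|u|\le\bar c$, then $\int u\varphi_\omega\,d\omega$ is bounded in the Sobolev space $W_r^m[0,1]$. It has a bounded extension to $W_r^m(\mathbb T)$, which gives the second part.

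*Case $p<m$.* Put $f_0=U_0f$ and $f_j=(U_j-U_{j-1})f$, so that $\|f_j\|_{L^r}\lesssim2^{-jp}$. Let $\varphi$ be the B-spline of order $m$ with equispaced knots, support $[-1/2,1/2]$ and integral one. Its Fourier transform

$$\hat\varphi(\xi)=\Big(\frac{\sin(\xi/2m)}{\xi/2m}\Big)^m$$

is positive on $[-2,2]$. Regard $\varphi_j=2^j\varphi(2^j\cdot)$ as a function on $\mathbb T$. Applying the multiplier $\phi_0(2^{-j-1}\xi)/\hat\varphi(2^{-j}\xi)$ to $f_j$ gives a function $c_j$ with

$$f_j=\varphi_j*c_j,\qquad\|c_j\|_{L^r}\lesssim2^{-jp}.$$

Take $\Omega=\{0,\dots,j_1\}\times\mathbb T$, $\varphi_{(j,x)}=\varphi_j(\cdot-x)$ and $c(j,x)=c_j(x)$. Since $\operatorname{Var}\varphi_j\lesssim2^{jm}$, the first integral in (22) is at most $C\sum_{j\le j_1}2^{j(m-p)}\lesssim\eta/d$. If $|u|\le\bar c$, then $\sum_j\varphi_j*u_j$ is bounded in $L^r$, and Young's inequality gives

$$\Big\|\Delta_t^m\sum_j\varphi_j*u_j\Big\|_{L^r}\lesssim\sum_j\min(1,2^jt)^m\,2^{-jp}\lesssim t^p.$$

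This proves (22).

*Discretization.* On each component of $\Omega$, the map $\omega\mapsto\varphi_\omega\in L^2[0,1]$ is uniformly continuous. Partition the components into finitely many cells $\Omega_\nu$, with points $\omega_\nu\in\Omega_\nu$, so that

$$\sum_\nu\int_{\Omega_\nu}\bar c\,\|\varphi_\omega-\varphi_{\omega_\nu}\|\,d\omega\le\eta.$$

Set $g_\nu=(\int_{\Omega_\nu}\bar c)\,Q\varphi_{\omega_\nu}$.

For $z=\sum_\nu u_\nu g_\nu\in\mathcal Z$, the function $z'=\sum_\nu u_\nu\int_{\Omega_\nu}\bar c\,\varphi_\omega\,d\omega$ lies in $C_1\mathcal F$. We have $\|z-Qz'\|\lesssim\eta$ and $\|z'-Qz'\|\lesssim k^{-s}$, which proves (c). The choice $u_\nu=\int_{\Omega_\nu}c\big/\int_{\Omega_\nu}\bar c$, with $0/0=0$, gives $\|z-Qf^*\|\lesssim\eta$ and hence (d).

For (a) and (b), fix a knot interval $I$. Subtract from $\varphi_\omega$ its polynomial piece at the left end of $\tilde I$, which $Q$ reproduces. On $\tilde I$, the remainder is bounded by $Ck^{1-m}\operatorname{Var}_{\tilde I}\varphi_\omega$. By (F.1) and Markov's inequality for polynomials,

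$$\|(Q\varphi_\omega)^{(m)}\|_{L^1(I)}\lesssim\operatorname{Var}_{\tilde I}\varphi_\omega.$$

The right side vanishes for all but $O(1)$ intervals, so local linear independence gives (a). Summing over $I$ gives $|\beta(Q\varphi_\omega)|_1\lesssim\operatorname{Var}\varphi_\omega$. The bounds on $\operatorname{Var}\varphi_\omega$ used for (22) are constant on each component of $\Omega$, so (b) follows. ∎

The first half of the next proof is a regularized form of the construction of Lewis (1978). The second half is the barrier argument of Batson *et al.* (2012), with the lower barrier alone as in Dolbeault and Chkifa (2023). Sparsification with an additive spectral error also appears in Cohen *et al.* (2016).

**LEMMA 4.4.** *Let $(\mathbf v_\nu)$ be a finite family in $\mathbb R^n$, and let $Z=\{\sum_\nu u_\nu\mathbf v_\nu:|u_\nu|\le1\}$. Let $\alpha>0$, and let $\mu^1$ be a positive probability vector. There is a matrix $\mathbf T$ with the following properties.*

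*(a) $\|\mathbf T\|\le\alpha^{-1/2}$, and $\mathbf TZ$ lies in the unit ball.*

*(b) For each positive integer $D\ge4G(\mathbf TZ)^2$, there are a probability vector $\mu\ge\mu^1/2$ and indices $\nu_1,\dots,\nu_{6D}$, not necessarily distinct, such that every $\mathbf z\in Z$ admits coefficients $c_l$ with*

$$D\sum_lc_l^2+\frac1\alpha\Big|\mathbf z-\sum_lc_l\frac{\mathbf v_{\nu_l}}{\mu_{\nu_l}}\Big|^2\le1.\tag{23}$$

*Proof.* We may assume that some $\mathbf v_\nu$ is nonzero. Put $\mathbf\Sigma(\mu)=\sum\mathbf v_\nu\mathbf v_\nu'/\mu_\nu$, the sum being over the nonzero vectors. Minimize $\log\det(\mathbf\Sigma(\mu)+\alpha\mathbf I)$ over positive probability vectors on these indices. The function tends to infinity at the boundary, so it has an interior minimizer $\mu^0$. Write $\mathbf\Sigma_0=\mathbf\Sigma(\mu^0)$ and $\mathbf T=(\mathbf\Sigma_0+\alpha\mathbf I)^{-1/2}$.

The Lagrange condition says that $|\mathbf{Tv}_\nu|^2/(\mu_\nu^0)^2$ equals a constant $D_0$. Averaging with weights $\mu^0$ gives $D_0=\operatorname{tr}\mathbf\Sigma_0(\mathbf\Sigma_0+\alpha\mathbf I)^{-1}$. Also,

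$$G(\mathbf TZ)=\sqrt{2/\pi}\sum_\nu|\mathbf{Tv}_\nu|=\sqrt{2D_0/\pi}.$$

By Cauchy–Schwarz, $\mathbf{zz}'\preceq\mathbf\Sigma(\mu)$ for all $\mathbf z\in Z$ and all $\mu$. This proves (a).

Extend $\mu^0$ by zeros. Set $\mu=(\mu^0+\mu^1)/2$, $\mathbf a_\nu=\mathbf v_\nu/\mu_\nu$ and $\mathbf\Sigma=\sum_\nu\mu_\nu\mathbf a_\nu\mathbf a_\nu'$. Then $\mathbf\Sigma\preceq2\mathbf\Sigma_0$, so

$$\operatorname{tr}\mathbf\Sigma(\mathbf\Sigma+\alpha\mathbf I)^{-1}\le2D_0\le D.$$

For positive definite $\mathbf M$, put $\Phi(\mathbf M)=\operatorname{tr}(\mathbf M^{-1}\mathbf\Sigma)$. The starting matrix $D(\mathbf\Sigma+\alpha\mathbf I)$ has $\Phi\le1$.

Suppose that $\Phi(\mathbf M)\le1$. Then $\mathbf\Sigma\preceq\mathbf M$, so $\mathbf N=\mathbf M-\mathbf\Sigma/3\succeq2\mathbf M/3$ and $\Phi(\mathbf N)\le3/2$. With $\tau=\operatorname{tr}\big((\mathbf N^{-1}\mathbf\Sigma)^2\big)$, we have

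$$\Phi(\mathbf N)-\Phi(\mathbf M)=\tfrac13\operatorname{tr}(\mathbf M^{-1}\mathbf\Sigma\mathbf N^{-1}\mathbf\Sigma)\le\tau/3.$$

By the Sherman–Morrison formula,

$$\Phi(\mathbf N)-\Phi(\mathbf N+\mathbf a_\nu\mathbf a_\nu')=\frac{\mathbf a_\nu'\mathbf N^{-1}\mathbf\Sigma\mathbf N^{-1}\mathbf a_\nu}{1+\mathbf a_\nu'\mathbf N^{-1}\mathbf a_\nu}.$$

The $\mu$-average of the numerator is $\tau$, and that of the denominator is at most $5/2$. So for some $\nu$ the ratio is at least $2\tau/5\ge\tau/3$. Replacing $\mathbf M$ by $\mathbf N+\mathbf a_\nu\mathbf a_\nu'$ therefore preserves positive definiteness and $\Phi\le1$.

After $6D$ steps, $D\alpha\mathbf I-D\mathbf\Sigma+\sum_l\mathbf a_{\nu_l}\mathbf a_{\nu_l}'$ is positive definite. Thus

$$\mathbf\Sigma\preceq\mathbf S:=\alpha\mathbf I+\frac1D\sum_l\mathbf a_{\nu_l}\mathbf a_{\nu_l}'.$$

For $\mathbf z\in Z$, take $c_l=\mathbf a_{\nu_l}'\mathbf S^{-1}\mathbf z/D$. The residual in (23) is $\alpha\mathbf S^{-1}\mathbf z$, so the left side equals $\mathbf z'\mathbf S^{-1}\mathbf z$. This is at most one because $\mathbf{zz}'\preceq\mathbf S$. ∎

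**LEMMA 4.5.** *Assume (H.1)–(H.4), with $d$ small, and put $|g|_h^2=\|Kg\|^2+h^2\|g\|^2$. Let $\mathcal G$ be a fixed set with $\log|\mathcal G|\le2\sqrt n$ and $\|g\|\le n$ for all $g\in\mathcal G$. Then its winner $\tilde g$ satisfies*

$$\mathbb E|\tilde g-f|_h^2\lesssim\min_{g\in\mathcal G}|g-f|_h^2+\frac{\log(n|\mathcal G|)}n+h^2.$$

*Proof.* We have $V\lesssim\sqrt n$. Each block takes every $2V$th ordered design point. So it has at least $n/(4V)$ points, and its discrepancy is at most $d+CV/n\lesssim h$. Write $\|\cdot\|_l$ and $\langle\cdot,\cdot\rangle_l$ for the empirical norm and inner product of block $l$. By (20),

$$\|Ku\|_l^2+h^2\|u\|^2\asymp|u|_h^2.$$

For $g\in\mathcal G$ and $u=g-f$,

$$\Psi_l(g)-\Psi_l(f)=\|Ku\|_l^2+h^2\|u\|^2-2\langle\varepsilon,Ku\rangle_l+2h^2\langle f,u\rangle.$$

Call block $l$ good for $g$ if $|\langle\varepsilon,Ku\rangle_l|\le10\sigma\|Ku\|_l/\sqrt{|I_l|}$. On a good block, with $\tau^2=V/n+h^2$,

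$$c|u|_h^2-C\tau^2\le\Psi_l(g)-\Psi_l(f)\le C|u|_h^2+C\tau^2.$$

By Chebyshev's inequality, each block is bad with probability at most $1/100$, and the blocks are independent. By Hoeffding's inequality, outside an event of probability at most $|\mathcal G|e^{-2(0.19)^2V}\le n^{-7}$, every $g$ has at least $4V/5$ good blocks.

In that case any pair $g,g'$ has a majority of common good blocks. The median $M(g,g')$ of the differences $\Psi_l(g)-\Psi_l(g')$ then satisfies

$$c|g-f|_h^2-C|g'-f|_h^2-C\tau^2\le M(g,g')\le C|g-f|_h^2+C\tau^2.$$

Let $g^*$ minimize $|g-f|_h$ on $\mathcal G$. By the definition of the winner, $M(\tilde g,g^*)\le\max_{g'}M(g^*,g')$. Hence $|\tilde g-f|_h^2\lesssim|g^*-f|_h^2+\tau^2$. On the exceptional event the loss is $O(n^2)$, which adds $O(n^{-5})$ to the expectation. ∎
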